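# Learning Query Processing Strategies without Statistics: Long-Run Bounds for Independent Retrievals

Claude

*Autonomous unpublished manuscript*

## Abstract

Greiner's PIB algorithm lets a query processor reorder its retrievals only after a statistical test confirms that the new order is better. We ask what happens if the test is dropped, so that the processor simply promotes whichever retrieval answered the last query. We study long-run averages for disjunctive rule bases in which only retrievals are charged, and each retrieval succeeds independently with an unknown probability in $(0,1)$.

With $n$ equally costly retrievals, no blocked rules and one answer per query, PIB can remain forever at nearly $(n+1)/2$ times the optimal cost. In the same setting the untested rule FRONT, which moves the successful retrieval to the front, costs less than $1.67$ times the optimum. Its worst-case ratio is at least $e^{1-\gamma}\approx1.526$, where $\gamma$ is Euler's constant. For every $k$, its first $k$ attempts all fail at most twice as often as those of the optimal strategy.

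A second rule, SWAP, allows arbitrary retrieval costs, blocked rules and queries that ask for several answers. It spends at most twice the least possible amount on failed retrievals. Both factors of $2$ are tight.

## 1 Introduction

A satisficing query processor attempts database retrievals, in an order called its *strategy*, until one succeeds. Greiner [Gre92] gives two ways to learn a good order. PAO assumes independent retrievals, samples each of them deliberately, and computes a nearly optimal strategy. PIB only watches the current strategy, and acts as a filter. An optimizer proposes a change, perhaps because one retrieval has just failed and a later one succeeded, and PIB admits the change once the evidence is sufficient.

This paper asks how well the optimizer would do *without* the filter. It would keep no counters, run no experiments, and let a single query overturn its strategy. One might expect it to do badly. An unlucky run can push an excellent retrieval far down the list, where it is attempted exponentially rarely and so has almost no chance to recover.

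We show that, under PAO's independence assumption, such accidents cost only a small constant factor in the long run. The factor depends neither on the number of retrievals nor on their success probabilities. For equally costly, unblocked retrievals, we bound the expected cost of FRONT and its whole cost distribution. For arbitrary retrieval costs and blockable rules, with rule reductions free of charge, we bound the work that SWAP wastes. PIB has no comparable guarantee, even in the first setting. The upper bounds all come from one inequality about weighted random permutations (Lemma 2).

The rules themselves are old. They are the move-to-front and transposition heuristics for lists [Riv76], whose classical theory assumes that *exactly one* item answers each request. In that model move-to-front is $2$-competitive [ST85], and its worst ratio on independent, identically distributed requests is $\pi/2$ [GMS81, CHS88]. On such requests, transposition is within an additive constant of optimal [Coe26, Miz26]. These results do not apply when several retrievals can succeed, because the current order then determines which success is seen. Indeed, move-to-front has ratio $\Omega(n)$ on adversarial requests with just two answers each [FKK+20].

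The unit-cost model with independent successes is known as the *processor problem* [Top86, Ros90, Mak92]. That work compares reordering rules with one another.¹ We know of no earlier bound, independent of $n$ and of the probabilities, on either rule's ratio to the optimum in this model. Learners that keep statistics and explore can approach the optimum itself [GO96, AGN24, HKS26]. Our question is how much is lost by doing neither.

Section 2 gives an example, defines the model and shows how PIB stalls. Sections 3 and 4 analyze FRONT and SWAP. Section 5 discusses limitations and applications.

¹ We have not consulted the full texts of these three papers, and we claim no novelty for the stationary distributions derived below.

## 2 Motivation, Example and Definitions

Consider the rules

```
stocked(X) :- store(X).
stocked(X) :- depot(X).
```

Each retrieval costs $1$. Suppose that `store` succeeds with probability $0.5$ and `depot`, independently, with probability $0.9$. Trying `store` first costs $1.5$ on average, and trying `depot` first costs $1.1$.

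Start with `store` first. Then `store` answers 50% of the queries and `depot` answers 45%. PIB treats every unattempted retrieval as a failure, so it sees no advantage in switching.

Now switch whenever the first retrieval fails and the second succeeds. The processor leaves the bad order with probability $0.45$ per query, and the good order with probability $0.05$. It therefore uses the good order 90% of the time, and its average cost is $1.14$. We want to know whether such behavior persists when there are many retrievals.

### 2.1 Definitions

We consider disjunctive inference graphs with retrievals $1,\dots,n$. Attempting retrieval $i$ costs $c_i>0$, and reductions are free. A **context** specifies the set $Y$ of retrievals reachable through unblocked reductions, and the set $X$ of retrievals that would succeed if attempted. Successive contexts are independent and identically distributed.

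Unless stated otherwise, we assume the following:

- The events $i\in X$ are independent of each other and of $Y$. They have probabilities $p_i\in(0,1)$, and we write $q_i=1-p_i$.
- Every pair of retrievals lies in $Y$ with positive probability. The distribution of $Y$ is otherwise arbitrary.

A **strategy** is a permutation $\Theta$, where $\Theta(j)$ is the retrieval in place $j$. The processor attempts the members of $Y$ in this order until it has $r$ successes or has exhausted $Y$. Here $r\ge1$ is fixed.

The **cost** $C[\Theta]$ is the expected cost of all attempts. The **waste** $W[\Theta]$ is the expected cost of the failed attempts. We write $C_{opt}$ and $W_{opt}$ for their minima over all procedures with the same stopping condition, including adaptive ones that know $Y$ and the $p_i$.

An instance is **plain** if $r=1$, every $c_i=1$, and $Y$ always contains every retrieval. In a plain instance,
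$$F_k[\Theta]=\prod_{j\le k}q_{\Theta(j)}$$
is the probability that the first $k$ attempts all fail.

**Note 1.** In [Gre92], reductions also have costs. If a reduction is never blocked and leads directly to a single retrieval, its cost can be added to that retrieval's. We do not treat other costly reductions.

**Note 2.** Under FRONT or SWAP, the successive strategies form a finite irreducible Markov chain. Expressions such as $C[\mathrm{FRONT}]$ denote expectations under its stationary distribution. They equal the almost sure long-run averages from any initial strategy.

### 2.2 How the filter stalls

Call a learner **$\delta$-cautious** if it has two properties. First, it sees only runs of its current strategy. Second, for every distribution of contexts, independent or not, the probability that it ever moves to a costlier strategy is at most $\delta$. On the graphs of plain instances, PIB is $\delta$-cautious whichever reorderings it considers [Gre92, Theorem 1].

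**Theorem 1 (Cautious learners can stall).** *For every $n\ge2$ and $\epsilon>0$, there is a plain instance with independent retrievals, and a strategy $\Theta_0$, such that*
$$C[\Theta_0]\ge\frac{n+1}{2}-\epsilon,\qquad C_{opt}\le1+\epsilon,$$
*and every $\delta$-cautious learner started at $\Theta_0$ stays there forever with probability at least $1-\delta$.*

**Proof.** Let $\Theta_0=\langle1,\dots,n\rangle$, and choose $\alpha_1>\dots>\alpha_n>0$ with sum below $1$. Compare two distributions. In the first, at most one retrieval succeeds, and it is $j$ with probability $\alpha_j$. In the second, the retrievals are independent, with
$$p_j=\frac{\alpha_j}{1-\sum_{l<j}\alpha_l}.$$
Runs of $\Theta_0$ have the same distribution in both cases. The learner is therefore equally likely to leave $\Theta_0$ in both.

In the first case $\Theta_0$ is the unique optimum, so this probability is at most $\delta$. In the second, let every $\alpha_j$ tend to $1/n$. Then $C[\Theta_0]\to(n+1)/2$, while $p_n\to1$ and hence $C_{opt}\to1$. □

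## 3 The FRONT Algorithm

> **FRONT.** After each query, move the retrieval that answered it to the front. If there was no answer, change nothing.

All instances in this section are plain. Number the retrievals so that $p_1\ge\dots\ge p_n$, and put
$$S_k=q_1\cdots q_k,\qquad S_0=1,\qquad Q=S_n.$$
The order $\langle1,\dots,n\rangle$ minimizes every $F_k$. Adaptivity cannot help, because a search continues only after failures. Hence
$$C_{opt}=\sum_{k=0}^{n-1}S_k,\qquad W_{opt}=\sum_{k=1}^{n}S_k.$$

### 3.1 Meeting deadlines

**Theorem 2 (Deadlines).** *On every plain instance, $F_k[\mathrm{FRONT}]\le2S_k$ for $1\le k\le n$. Consequently $W[\mathrm{FRONT}]\le2W_{opt}$.*

For the analysis, we give the retrievals distinct nonnegative integer *streaks* $g(1),\dots,g(n)$ and attempt them in order of increasing streak. A failure adds one to a retrieval's streak, and a success resets it to zero. Streaks remain distinct, since the failed retrievals all had smaller streaks than the successful one, if there was one. The order of the streaks evolves exactly as FRONT prescribes. (Gamarnik and Momčilović [GM05] use a related particle representation for classical transposition.)

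**Lemma 1 (Streaks).** *The distribution on distinct streaks proportional to $\omega(g)=\prod_iq_i^{g(i)}$ is stationary. Under it, let $\rho_i$ be the probability that $i$ answers the query. Then, for all $t\ge0$,*
$$\Pr[\,g(i)=t\text{ and }i\text{ is attempted}\,]=\rho_i\,q_i^{\,t}.\tag{1}$$

**Proof.** A state $g$ with no zero streak has the single predecessor $g-1$. The weight flowing into it is $\omega(g-1)\,Q=\omega(g)$.

A state with $g(i)=0$ has one predecessor for each former streak $t\ge0$ of $i$. It is obtained by giving $i$ the streak $t$ and subtracting one from every other streak in $\{1,\dots,t\}$. The transition requires those retrievals to fail and $i$ to succeed, so it carries weight $\omega(g)\,q_i^tp_i$. These weights sum over $t$ to $\omega(g)$, which proves stationarity.

A streak is zero exactly when its retrieval answered the previous query, so $\Pr[g(i)=0]=\rho_i$. Summing the same flows over $g$, with $t$ fixed, shows that $i$ has streak $t$ and answers with probability $\rho_iq_i^tp_i$. Dividing by $p_i$ gives (1). □

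The next lemma is the main tool of the paper. We prove it in Subsection 4.1.

**Lemma 2 (Prefix inequality).** *Let $0<z_1\le\dots\le z_m$, and let $g_1<\dots<g_m$ be integers. Draw a permutation $\sigma$ with probability proportional to $\prod_jz_{\sigma(j)}^{g_j}$. For $1\le k\le m$, put $\Pi_k=\prod_{j\le k}z_{\sigma(j)}$. Then*
$$E\big[\Pi_k\,\mathbf 1\{\sigma(k)>k\}\big]\le z_1\cdots z_k,\tag{2}$$
$$E\big[\Pi_k\,\mathbf 1\{\sigma(k)\le k\}\big]\le z_1\cdots z_k.\tag{3}$$
*In particular, $E[\Pi_k]\le2z_1\cdots z_k$.*

**Proof of Theorem 2.** Condition on the set of values taken by the streaks. By Lemma 1, the strategy then has the distribution of Lemma 2, with $z_i=q_i$ and $\Pi_k=F_k$. This proves the first claim. Summing over $k$ proves the second. □

### 3.2 Expected cost

Theorem 2 already bounds the expected cost by $2C_{opt}$. Inequality (2) alone gives more.

**Theorem 3 (Cost of FRONT).** *On every plain instance,*
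$$C[\mathrm{FRONT}]\le\left(\frac79\int_0^1e^{-7s^2/8}\,ds\right)^{-1}C_{opt}<1.67\,C_{opt}.$$

Retrieval $i$ is attempted with probability $\rho_i/p_i$, so
$$C[\mathrm{FRONT}]=\sum_i\rho_i/p_i.\tag{4}$$
We must therefore show that poor retrievals seldom supply the answer.

**Lemma 3.** *For $0\le k<n$, we have $\ \sum_{i>k}\rho_iq_i^k\le S_k-Q$.*

**Proof.** For $k=0$, both sides equal $1-Q$. Let $k\ge1$.

Condition on all streaks being below some $N\ge n$. Assign the unused values in $\{0,\dots,N-1\}$, in uniformly random order, to dummy retrievals with $q=1$. This gives the distribution of Lemma 2 with $g_j=j-1$. Apply (2) and let $N\to\infty$ to obtain
$$E\Big[\mathbf 1\{\text{no }i\le k\text{ has streak }k-1\}\prod_{l:\,g(l)\le k-1}q_l\Big]\le S_k.$$

We split the left side according to which retrieval has streak $k-1$. By (1), each $i>k$ contributes $\rho_iq_i^k$.

There remain the states in which the value $k-1$ is unused. Adding one to every smaller streak maps them bijectively onto the states in which $0$ is unused. It multiplies $\omega$ by exactly the product displayed above. These states thus contribute the probability that $0$ is unused, which is $Q$. □

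**Proof of Theorem 3.** We take a nonnegative combination of the inequalities of Lemma 3. Let $a=7/9$ and $b=2/9$, and write $x_+=\max(x,0)$. Define
$$\phi_0=0,\qquad\phi_k=(a/p_k-bk)_+\quad(1\le k\le n),$$
$$\lambda_k=1+q_{k+1}\phi_{k+1}-\phi_k\quad(0\le k<n).$$
Since $\phi_{k+1}\ge\phi_k-b$ and $p_{k+1}\phi_{k+1}\le a$, we have $\lambda_k\ge1-a-b=0$. Telescoping gives
$$\sum_{k<n}\lambda_kS_k=C_{opt}+Q\phi_n,\qquad\sum_{k<n}\lambda_k=\phi_n+\sum_{k=1}^n(1-p_k\phi_k)\ge\phi_n.$$
Lemma 3 therefore yields
$$\sum_i\rho_i\sum_{k=0}^{i-1}\lambda_kq_i^k\le C_{opt}.\tag{5}$$

To compare (5) with (4), fix $i$ and write $p=p_i$ and $q=q_i$. Expanding the $\lambda_k$ gives $p\sum_{k<i}\lambda_kq^k=1-L$, where
$$L=q^i(1-p\phi_i)+\sum_{k=1}^ipq^{k-1}\phi_k(p_k-p).$$
We have $1-p\phi_i\le b(1+ip)$. Induction on the exponent gives $q^i(1+ip)=1-\sum_{k=1}^ikp^2q^{k-1}$. Hence
$$L\le b+\sum_{k=1}^ipq^{k-1}\big[\phi_k(p_k-p)-bkp\big].$$
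If $\phi_k=0$, the bracket is negative. Otherwise it equals
$$a-bkp_k-ap/p_k\;\le\;a-2\sqrt{abkp}.$$
Put $h(x)=(a-2\sqrt{abx})_+$, a nonnegative convex function. We have shown that $L\le b+E[h(pG)]$, where $G$ is geometric with $\Pr[G=k]=pq^{k-1}$.

Let $V$ be $p$ times the sum of $G$ independent exponential variables of mean one. Then $V$ is itself exponential with mean one, and $E[V\mid G]=pG$. By Jensen's inequality,
$$E[h(pG)]\le E[h(V)]=a\int_0^1\Pr\Big[V<\frac{as^2}{4b}\Big]ds=a-a\int_0^1e^{-7s^2/8}\,ds.$$
Thus $1-L\ge\frac79\int_0^1e^{-7s^2/8}ds$ for every $i$. With (4) and (5), this proves the first inequality of the theorem.

The first six terms of the integral's alternating series show that it exceeds $0.7712$. So $1-L>0.5998>1/1.67$. □

### 3.3 A lower bound

**Theorem 4.** *If $C[\mathrm{FRONT}]\le R\,C_{opt}$ on every plain instance, then $R\ge e^{1-\gamma}>1.526$.*

The stationary cost of a given instance is awkward to compute. We borrow the "planting" device of statistical physics, and draw an instance together with a stationary strategy for it.

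**Proof.** Fix a small $\eta>0$. For $t\ge1$, put
$$m_t=\int_\eta^1(1-p)^{t-1}dp,\qquad Z_t=\eta+m_t.$$
Then $Z_1=1$ and $1/t\le Z_t\le1/t+\eta$.

Draw independent variables $P_1,P_2,\dots$, where $P_t$ is zero with probability $\eta/Z_t$ and has density $(1-p)^{t-1}/Z_t$ on $(\eta,1)$. Since $\sum_tm_t<\infty$, almost surely only finitely many are nonzero. Each nonzero $P_t$ becomes a retrieval with success probability $P_t$ and streak $t-1$.

The joint density of probabilities $p_1>\dots>p_n$ and streaks $g$ is a constant times $\eta^{-n}\prod_iq_i^{g(i)}$. Given the instance, the streaks therefore have the stationary distribution of Lemma 1.

*The cost of FRONT.* We have $E[1-P_t]=Z_{t+1}/Z_t$. The search thus reaches index $t$ with probability $Z_t$. It finds a retrieval there with conditional probability $m_t/Z_t$. Averaging over instances,
$$E\big[C[\mathrm{FRONT}]\big]=\sum_tm_t=\ln(1/\eta).\tag{6}$$

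*The optimal cost.* The optimal strategy attempts a retrieval exactly when all better ones fail. For $p\in(\eta,1)$, let
$$\beta_s(p)=E\big[P_s\mathbf 1\{P_s>p\}\big]=\frac1{Z_s}\int_p^1x(1-x)^{s-1}dx\le\frac1{s+1}.$$
Then
$$E[C_{opt}]=\sum_t\int_\eta^1\frac{(1-p)^{t-1}}{Z_t}\prod_{s\ne t}(1-\beta_s)\,dp\le\int_\eta^1\frac{1+p}{p^2}\prod_s(1-\beta_s)\,dp.$$
The inequality uses $1/(Z_t(1-\beta_t))\le t+1$ and $\sum_t(t+1)(1-p)^{t-1}=(1+p)/p^2$.

Next, $1/Z_s\ge s-\eta s^2$, so
$$\sum_s\beta_s(p)\ge\int_p^1\Big(\frac1x-\frac{2\eta}{x^2}\Big)dx\ge\ln\frac1p-\frac{2\eta}p.$$
Since $(1-\beta)e^\beta\le1$, it follows for every fixed $M$ that
$$E[C_{opt}]\le\int_\eta^1\Big[(1+p)\,e^{2\eta/p}\prod_{s\le M}(1-\beta_s)e^{\beta_s}\Big]\frac{dp}p.$$

Substitute $p=\eta^v$ with $0<v<1$, and let $\eta\to0$. The bracket is at most $2e^2$. For each $v$, we have $p\to0$, $\eta/p\to0$ and $\beta_s\to1/(s+1)$. By dominated convergence,
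$$\limsup_{\eta\to0}\frac{E[C_{opt}]}{\ln(1/\eta)}\le\frac1{M+1}\exp\Big(\sum_{s=1}^M\frac1{s+1}\Big).$$
The right side tends to $e^{\gamma-1}$ as $M\to\infty$. Averaging the assumed inequality over instances and using (6) gives $R\ge e^{1-\gamma}$. □

## 4 The SWAP Algorithm

FRONT ignores costs. For general instances we use transposition with a Metropolis acceptance probability.

> **SWAP.** After each query, find every pair $a,b$ in consecutive places such that $a$ was attempted and failed, and $b$ was then attempted and succeeded. Interchange each such pair, independently, with probability $\min(1,c_a/c_b)$.

These pairs are disjoint, and there is at most one when $r=1$.

**Theorem 5 (Waste of SWAP).** *Under the assumptions of Subsection 2.1, for all retrieval costs and every $r\ge1$,*
$$W[\mathrm{SWAP}]\le2\,W_{opt}.$$
*Hence $C[\mathrm{SWAP}]\le2C_{opt}$ if all costs are equal, and $C[\mathrm{SWAP}]\le2C_{opt}/\min_iq_i$ in general.*

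**Proof.** Put $u_i=c_iq_i/p_i$. In any procedure, the decision to attempt $i$ is independent of whether $i\in X$. If $i$ is attempted with probability $\alpha_i$, it contributes $\alpha_iq_ic_i=\alpha_ip_iu_i$ to the waste. Every procedure therefore satisfies
$$W=E\Big[\sum_{i\text{ attempted successfully}}u_i\Big].\tag{7}$$

*The stationary distribution.* We claim that $\pi(\Theta)\propto\prod_ju_{\Theta(j)}^{\,j}$ is stationary. The argument is by detailed balance, as for classical transposition [Riv76].

Describe a transition from $\Theta$ to $\Theta'$ by three things: the set $Y$, the outcome at each *place* (unattempted, failed or succeeded), and the pairs of places interchanged. The same description gives a transition from $\Theta'$ to $\Theta$. The ratio of the forward probability to the backward probability is
$$\prod_{(a,b)\text{ interchanged}}\frac{q_ap_b\min(1,c_a/c_b)}{q_bp_a\min(1,c_b/c_a)}=\prod_{(a,b)\text{ interchanged}}\frac{u_a}{u_b}=\frac{\pi(\Theta')}{\pi(\Theta)}.$$
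This proves the claim. The chain is irreducible, because any consecutive pair $a,b$ can be interchanged alone when $a,b\in Y$ and $X=\{b\}$.

*The comparison.* Fix the current context, which is independent of $\Theta$. Let $z_1\le\dots\le z_m$ be the values $u_i$ for $i\in X\cap Y$, and let $k=\min(r,m)$. Contexts with $m=0$ contribute nothing to (7), so assume $m\ge1$. Every procedure finds $k$ members of $X\cap Y$, so its sum in (7) is at least $z_1+\dots+z_k$.

SWAP finds the first $k$ members of $X\cap Y$ in $\Theta$. Let their values be $y_1\le\dots\le y_k$. Since $y_j\ge z_j$ for each $j$,
$$\frac{y_1+\dots+y_k}{z_1+\dots+z_k}\le\max_{j\le k}\frac{y_j}{z_j}\le\frac{y_1\cdots y_k}{z_1\cdots z_k}.$$
Condition on the places of all retrievals outside $X\cap Y$. The arrangement of $X\cap Y$ in the remaining places $g_1<\dots<g_m$ has the distribution of Lemma 2. So the last ratio has expectation at most $2$. Averaging over contexts and using (7) proves the bound on waste.

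If all costs are equal, every procedure pays the same for its successful attempts, which gives the first bound on cost. The second follows from $C\le W/\min_iq_i$ and $W_{opt}\le C_{opt}$. □

No rule of this kind improves the constant.

**Theorem 6 (The factor 2 is tight).** *Consider plain instances with two retrievals. Take any rule that interchanges them with a probability depending only on the last query's sequence of failures and successes. For every $R<2$, there are an instance and an initial order for which the rule's long-run averages satisfy $F_1>RS_1$ and $W>RW_{opt}$.*

**Proof.** Take $q_1=\epsilon^2$ and $q_2=\epsilon$. Let $s_1,s_2,s_0$ be the probabilities of interchanging after success in the first place, success in the second place, and no success. Let $\pi_{21}$ be the long-run frequency of the order $\langle2,1\rangle$.

If all three probabilities vanish, start in that order, so that $\pi_{21}=1$. Otherwise, comparing numerator and denominator term by term,
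$$\frac{\pi_{21}}{1-\pi_{21}}=\frac{s_1p_1+s_2q_1p_2+s_0q_1q_2}{s_1p_2+s_2q_2p_1+s_0q_1q_2}\ge\frac{q_1p_2}{q_2p_1}=\frac\epsilon{1+\epsilon}.$$
In either case, $F_1=q_1+\pi_{21}(q_2-q_1)\ge(2-o(1))\epsilon^2$ as $\epsilon\to0$. Finally, $S_1=\epsilon^2$, $W=F_1+\epsilon^3$ and $W_{opt}=\epsilon^2+\epsilon^3$. □

### 4.1 Proof of the prefix inequality

For a positive vector $z$ and a real vector $x$ of the same length, let
$$\mathcal P_z(x)=\sum_\tau\prod_sz_{\tau(s)}^{x_s},$$
where $\tau$ ranges over all permutations. For empty vectors the value is $1$. This function of $x$ is symmetric and convex. If all $z_s\ge1$, it is also nondecreasing in each coordinate.

Any function with these three properties is monotone under weak majorization [MO79, 3.A.8 and 3.C.2]. That is, its value at $x$ is at most its value at $y$ whenever, for every $\ell$, the $\ell$ largest entries of $x$ sum to at most the $\ell$ largest entries of $y$. We use the following consequence, a form of Muirhead's inequality.

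> **(M)** Let $x$ and $y$ be nondecreasing vectors such that $y-x$ consists of nonpositive entries followed by nonnegative entries. Either part may be empty. Then $\mathcal P_z(x)\le\mathcal P_z(y)$ in each of these cases:
> - all $z_s\ge1$ and $\sum_s(y_s-x_s)\ge0$;
> - all $z_s\le1$ and $\sum_s(y_s-x_s)\le0$.

In the first case, every suffix sum of $y-x$ is nonnegative, which is weak majorization. The second case reduces to the first by writing $\mathcal P_z(x)=\mathcal P_{1/z}(-x)$ and reversing the coordinates.

**Proof of Lemma 2.** Scaling $z$ leaves the distribution unchanged and scales both sides equally, so assume $z_k=1$. Call the items $1,\dots,k$ *low* and the others *high*. Low items have $z\le1$ and high items have $z\ge1$.

Group the permutations by the set $A$ of places holding low items, and let $B$ be its complement. For an exponent vector $x$, put
$$w(A,x)=\mathcal P_{low}(x|_A)\,\mathcal P_{high}(x|_B),$$
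where the restrictions list their entries in order of place. The normalizing constant of the distribution is $Z=\sum_Aw(A,g)$.

The contribution of $A$ to $Z\,E[\Pi_k]/(z_1\cdots z_k)$ is $w(A,f)$, where
$$f_j=\begin{cases}g_j+1&\text{if }j\in B\text{ and }j\le k,\\ g_j-1&\text{if }j\in A\text{ and }j>k,\\ g_j&\text{otherwise.}\end{cases}$$
The first two cases occur equally often, say $d$ times each. Because the $g_j$ are distinct integers, $f|_A$ and $f|_B$ are both nondecreasing.

For each of (2) and (3), it suffices to give an injection $A\mapsto A'$, defined on the relevant sets, such that $w(A,f)\le w(A',g)$. The relevant contributions then sum to at most $Z$.

*Inequality (2): $k\in B$.* Form $A'$ by subtracting one from each member of $A$ above $k$. There is no collision, since $k\notin A$. The map is injective, since adding one to the members of $A'$ that are at least $k$ recovers $A$.

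For the low items, $g|_{A'}\le f|_A$ in every coordinate. Hence $\mathcal P_{low}(f|_A)\le\mathcal P_{low}(g|_{A'})$.

For the high items, list $B$ as $b_1<b_2<\cdots$, so that $b_d=k$. List the complement $B'$ of $A'$ in the same way. Moving members of $A$ down moves the complement up by the same total distance. Thus
$$b'_s=b_s\ \ (s<d),\qquad b'_s\ge b_s\ \ (\text{all }s),\qquad\sum_s(b'_s-b_s)=d.$$
The difference $g_{b'_s}-f_{b_s}$ equals $-1$ for $s<d$ and is nonnegative for $s>d$. Whatever its sign at $s=d$, the sign condition of (M) holds. The differences sum to at least $\sum_s(b'_s-b_s)-d=0$. By (M), $\mathcal P_{high}(f|_B)\le\mathcal P_{high}(g|_{B'})$, and (2) follows.

*Inequality (3): $k\in A$.* Form $B'$ by adding one to each member of $B$ below $k$, and let $A'$ be its complement. As before, there is no collision and the map is injective.

For the high items, $g|_{B'}\ge f|_B$ in every coordinate. Hence $\mathcal P_{high}(f|_B)\le\mathcal P_{high}(g|_{B'})$.

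For the low items, the first $k-d$ members of $A$ move weakly down, by a total distance of $d$. The last $d$ members stay where they are. So $g|_{A'}-f|_A$ begins with $k-d$ nonpositive entries, whose sum is at most $-d$, and ends with $d$ entries equal to $1$. By (M), $\mathcal P_{low}(f|_A)\le\mathcal P_{low}(g|_{A'})$, and (3) follows. □

## 5 Conclusions

### 5.1 General comments about FRONT and SWAP

Neither rule stores anything beyond the current strategy, and neither attempts a retrieval once the query has been answered. Their guarantees have three limitations.

First, the long run can be very long. If $n-1$ retrievals with $p_i=1/2$ precede a nearly certain one, the last is first attempted after $2^{n-1}$ queries on average. PAO's deliberate sampling avoids this delay.

Second, independence is essential. Consider unit costs and no blocking. Suppose that exactly one of the first $n-1$ retrievals succeeds, chosen uniformly, and that retrieval $n$ succeeds independently with probability $1-1/n$. Putting $n$ first costs $3/2$. Under either rule, however, $n$ eventually falls to the last place and is never attempted again. The cost is then $n/2$. PIB's filter protects against exactly this kind of deterioration.

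Third, we have not determined the exact worst-case cost ratio of FRONT on plain instances. It lies between $1.526$ and $1.67$. We conjecture that it equals $e^{1-\gamma}$.

### 5.2 Database applications of FRONT and SWAP

The results apply to searching overlapping sources that hold a requested fact independently of one another. Theorem 5 also covers the variant, suggested in [Gre92], that seeks several answers.

They apply equally to ordering the predicates of a conjunctive selection, if we count rejecting a tuple as a success. When the predicates are independent and equally costly, moving the last rejecting predicate to the front uses, in the long run, less than $1.67$ times the optimal number of evaluations. No selectivity estimates are needed.

### 5.3 Contributions

We have measured what is lost by removing PIB's statistical test when retrievals are independent. On plain instances, FRONT's long-run cost is within a factor $1.67$ of optimal, whereas every cautious learner can be trapped near a factor $(n+1)/2$. FRONT misses each deadline at most twice as often as the optimal strategy. With free reductions and arbitrary retrieval costs, SWAP wastes at most twice the minimum. Neither factor of $2$ can be improved.
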